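# How many hidden states does it take to improve on exponential tilting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider importance sampling for the probability that an asymptotically linear statistic of $n$ observations from an ergodic finite-state hidden Markov model falls in a fixed, nontrivial continuity set of its normal limit. The resampling distribution may be any time-homogeneous hidden Markov model with $K$ states, weighted by the exact likelihood ratio of the observations. If $K\to\infty$ and $K\le n^{1/2-\varepsilon}$, the least attainable variance converges to that of the best mixture of exponential tilts. For a convex set, a single tilt attains this limit. With $C\sqrt n$ states and $C$ large, the variance is strictly smaller, and for a half-space it tends to zero once $K/\sqrt n\to\infty$. The lower bound comes from a convolution theorem: under any contiguous sequence of such models with at most $n^{1/2-\varepsilon}$ states, the statistic is asymptotically a standard normal vector plus an independent shift.

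## 1. Introduction

Confidence regions in hidden Markov models are often calibrated by the parametric bootstrap. Since the model is refitted for every replicate, it pays to reduce the number of replicates by importance sampling. For independent data this approach was developed by Johns [15], Do and Hall [6] and Fuh and Hu [9]. Fuh and Hu [10] carried it over to hidden Markov models. They perturbed the fitted model by terms of order $n^{-1/2}$ and found the best member of the resulting locally asymptotically normal family. It is an exponential tilt on the original state space.

The resampling model need not share the state space of the fitted one. Any finite-state model can be simulated, and its likelihood is given by the forward recursion. Extra states could be used to mix several tilts, as in Sadowsky and Bucklew [18] and Chan and Lai [5]. They could also follow the running sum and steer it, as in the dynamic schemes of Dupuis and Wang [7]. Other enlargements of the tilting family appear in Fuh, Jia and Kou [11] and Li *et al.* [16]. These papers construct samplers or optimize within a specified family. We ask how many hidden states are needed before *any* hidden Markov model does better than tilts and their mixtures.

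The closest lower bounds that we know concern automata that read independent data. By Hellman and Cover [13], a time-invariant automaton needs order $\sqrt n$ states to detect a bias of order $n^{-1/2}$ in a coin. Braverman, Garg and Woodruff [3] showed that approximating a sum of $n$ random signs takes order $\log n$ bits, even with time-dependent transitions. See [4] for other biases and [2] for several passes. These results do not cover our problem. A hidden state may carry information about future observations, and the likelihood ratio is computed by a filter with a continuum of values. For example, the likelihood ratio of a two-state mixture of normal tilts can determine the sum exactly.

We make two contributions, for time-homogeneous resampling models, asymptotically linear statistics and fixed events. The first is a convolution theorem for models with at most $n^{1/2-\varepsilon}$ states. It requires no ergodicity, smoothness or moment condition on these models, and it yields their exact optimal asymptotic variance. For convex events this is the value found in [10]. The second is a construction with $O(\sqrt n)$ states that does strictly better, so the exponent $1/2$ is sharp. We do not settle the remaining range $K=n^{1/2-o(1)}$ or the case of time-dependent transitions.

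Section 2 formulates the problem. Section 3 gives the convolution theorem and the variance bound. The samplers are constructed in Section 4, and Section 5 evaluates the limits in two examples. The convolution theorem is proved in the Appendix.

## 2. Resampling from hidden Markov models

### 2.1. The default model and the statistic

Under the default resampling rule $P$, let $\{X_t,t\in\mathbb Z\}$ be a stationary, irreducible, aperiodic Markov chain on a finite set. Given this chain, the observations $Y_t$ are independent random vectors, and the law of $Y_t$ depends only on $X_t$. As in [10], $P$ stays fixed while the bootstrap sample size $n$ grows. Write $P_n$ for the law of $\mathcal Y=(Y_1,\dots,Y_n)$, and let $T_n=T_n(\mathcal Y)$ take values in $\mathbb R^\kappa$.

**Condition AL** (Asymptotic linearity). *We have $T_n=n^{-1/2}\sum_{t=1}^n\psi_t+o_P(1)$, where $\psi_t=\psi(Y_t,Y_{t-1},\dots)$ is centered and square integrable, $n^{-1}\operatorname{var}(\sum_{t=1}^n\psi_t)\to I_\kappa$, and*
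$$\sum_{r\ge0}\|\psi_0-\mathrm E(\psi_0\mid Y_{-r},\dots,Y_0)\|_2<\infty .$$

The condition covers standardized smooth functions of the sample mean, given second moments and a nonsingular limiting covariance. It also covers the standardized maximum likelihood estimator under the conditions of Bickel, Ritov and Rydén [1], where the score increments forget the past geometrically in $L^2$. That estimator need not be a function of the sample mean.

**Lemma 1.** *Assume Condition AL and let $\delta>0$. There are a finite partition of the observation space, with $\bar Y_t$ the cell of $Y_t$, and a centered function $g_t=g(\bar Y_{t-r},\dots,\bar Y_t)$ such that $S_n=g_1+\dots+g_n$ satisfies $n^{-1}\operatorname{var}S_n\to I_\kappa$ and*
$$\limsup_n P(|T_n-n^{-1/2}S_n|>\delta)\le\delta .$$

**Proof.** For a centered stationary sequence $\phi_t$ adapted to $\mathcal F_t=\sigma(X_s,Y_s:s\le t)$,
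$$n^{-1}\mathrm E\Big|\sum_{t=1}^n\phi_t\Big|^2\le2\|\phi_0\|_2\sum_{k\ge0}\|\mathrm E(\phi_k\mid\mathcal F_0)\|_2 .$$
Put $\psi^{(r)}=\mathrm E(\psi_0\mid Y_{-r},\dots,Y_0)$ and take $\phi_0=\psi_0-\psi^{(r)}$. By geometric mixing, the $k$th term is at most $\|\psi_0-\psi^{(\lfloor k/2\rfloor)}\|_2+C\varrho^k$ for some $\varrho<1$, uniformly in $r$. So the right side tends to zero as $r\to\infty$. For fixed $r$, the same holds for $\phi_0=\psi^{(r)}-\mathrm E(\psi^{(r)}\mid\bar Y_{-r},\dots,\bar Y_0)$ as the partition is refined. A linear map close to the identity then restores the covariance $I_\kappa$. □

The chain $\tilde X_t=(X_t,\bar Y_{t-r},\dots,\bar Y_t)$ is irreducible and aperiodic on its states of positive probability, so $\{g_t\}$ is geometrically mixing. Let $\Pi$ be its transition matrix and solve the Poisson equation $(I-\Pi)\hat g=\Pi g$, as in [10]. Then
$$D_t=g_t+\hat g(\tilde X_t)-\hat g(\tilde X_{t-1})\tag{2.1}$$
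are bounded martingale differences with covariance $I_\kappa$, and their partial sums differ from $S_t$ by a bounded amount. Hence $S_t$ obeys the functional central limit theorem, and Azuma's inequality gives
$$P(|S_t|>x\sqrt t)\le Ce^{-x^2/C}.\tag{2.2}$$
In particular, $T_n$ converges in law to a vector $\mathbf N$ with the standard normal distribution $\gamma$.

### 2.2. Importance sampling with $K$ hidden states

**Definition 1.** *A $K$-state model is a process $\{(Z_t,Y_t)\}$ in which $Z_t$ ranges over a set of at most $K$ states and, given the past, $(Z_t,Y_t)$ has law $q(Z_{t-1},\cdot)$ for a kernel $q$ that does not depend on $t$. The law of $Z_0$ is arbitrary. We write $\mathcal Q_n(K)$ for the set of resulting laws of $\mathcal Y$.*

The kernel and the initial law may depend on $n$ in any way. Fix a Borel set $A\subset\mathbb R^\kappa$ with
$$\gamma(\partial A)=0,\qquad 0<\gamma(A)<1.\tag{2.3}$$
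We wish to estimate $u_n=P(T_n\in A)$. For $Q\in\mathcal Q_n(K)$, let $L$ be the density of the part of $Q$ that is absolutely continuous with respect to $P_n$, and put
$$v_n(Q)=\mathrm E_P\{1_A(T_n)/L\},\qquad v_n(K)=\inf_{Q\in\mathcal Q_n(K)}v_n(Q).\tag{2.4}$$
When $v_n(Q)<\infty$, the average of $1_A(T_n)/L$ over $B$ independent samples from $Q$ is unbiased, with variance $\{v_n(Q)-u_n^2\}/B$. Samples in the singular part receive weight zero.

A weight computed from the hidden path, with conditional mean $1/L$ given $\mathcal Y$, has at least this variance. Our lower bound therefore applies to complete-data weights as well.

## 3. A bound for models with few states

### 3.1. An optimization problem in the normal limit

For $\theta\in\mathbb R^\kappa$, a probability measure $\mu$, and a probability density $p$ with respect to $\gamma$, write
$$p_\theta(x)=e^{\theta\cdot x-|\theta|^2/2},\qquad p_\mu=\int p_\theta\,\mu(\mathrm d\theta),\qquad v(p)=\int_A\frac{\mathrm d\gamma}{p}.$$
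Thus $p_\mu$ is the density of $\gamma*\mu$. Define
$$v_{\rm tilt}=\min_\theta v(p_\theta),\qquad v_{\rm mix}=\min_\mu v(p_\mu).\tag{3.1}$$
The function $v(p_\theta)=e^{|\theta|^2}\gamma(A+\theta)$ is strictly convex and tends to infinity. Its minimizer solves $2\theta^*=\mathrm E(\mathbf N\mid\mathbf N\in A+\theta^*)$, which is the tilting equation of [9, 10]. The second minimum is attained by vague compactness and Fatou's lemma, since $\theta\mapsto p_\theta(x)$ vanishes at infinity.

**Lemma 2.** *If $A$ is convex, then $v_{\rm mix}=v_{\rm tilt}$.*

**Proof.** Put $p_*=p_{\theta^*}$ and let $\varphi$ be the standard normal density. Marginals of log-concave functions are log-concave (Prékopa [17]), so
$$\Psi(\theta)=\int_Ap_\theta\,p_*^{-2}\,\mathrm d\gamma=\int 1_A(x)p_*(x)^{-2}\varphi(x-\theta)\,\mathrm dx$$
is log-concave. Its gradient at $\theta^*$ is minus that of $v(p_\theta)$, and hence zero. Therefore $\Psi\le\Psi(\theta^*)=v_{\rm tilt}$. Integrating $1/p_\mu\ge2/p_*-p_\mu/p_*^2$ over $A$ gives $v(p_\mu)\ge v_{\rm tilt}$. □

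### 3.2. A convolution theorem

The next result has the form of Hájek's convolution theorem [12]. Here, however, the statistic is fixed and the sampling model varies.

**Theorem 1.** *Assume Condition AL. Let $0<\varepsilon<1/2$ and $Q_n\in\mathcal Q_n(n^{1/2-\varepsilon})$.*

(i) *Let $\lambda_n$ be measures with $\lambda_n\le Q_n$ and $\lambda_n\le cP_n$ for a constant $c$. Every subsequential weak limit $\nu$ of $\lambda_n(T_n\in\cdot)$ satisfies $\nu\le\gamma*\mu$ for some probability measure $\mu$.*

(ii) *If $Q_n$ is contiguous with respect to $P_n$, every subsequential limit law of $T_n$ under $Q_n$ has the form $\gamma*\mu$.*

The proof is in Appendix A.1. Part (i) handles samplers that are not contiguous, which the variance bound must include.

**Theorem 2.** *Assume Condition AL and (2.3). If $K_n\le n^{1/2-\varepsilon}$ for some $\varepsilon>0$, then*
$$\liminf_n v_n(K_n)\ge v_{\rm mix}.$$
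*For convex $A$ the right side equals $v_{\rm tilt}$.*

**Proof.** Choose $Q_n\in\mathcal Q_n(K_n)$, with densities $L_n$, and a subsequence along which $v_n(Q_n)$ tends to the lower limit $\underline v$. Fix $c$ and put $\lambda_n=(L_n\wedge c)P_n$. Along a further subsequence, $\lambda_n(T_n\in\cdot)$ converges to some $\nu\le p_\mu\gamma$. For bounded continuous $f$,
$$\frac1{L_n}+\frac1c\ge\frac1{L_n\wedge c}\ge2f(T_n)-f(T_n)^2(L_n\wedge c).$$
Multiply by $1_A(T_n)$ and take expectations. By (2.3),
$$\underline v+c^{-1}\ge\int_A(2f-f^2p_\mu)\,\mathrm d\gamma .$$
For $f=j\wedge p_\mu^{-1}$ the integrand is at least $f$. Letting $j\to\infty$ gives $\underline v+c^{-1}\ge v(p_\mu)\ge v_{\rm mix}$. Now let $c\to\infty$. The last assertion is Lemma 2. □

## 4. Implementation of mixtures and feedback

Let $e$ be a unit vector, let $\theta\perp e$, and let $\rho$ be a probability density with respect to the standard normal law on the line. Consider
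$$p(x)=(1-\alpha)p_\mu(x)+\alpha\rho(e\cdot x)p_\theta(x),\qquad0\le\alpha\le1.\tag{4.1}$$
We realize the second term by a finite-state version of Föllmer's drift [8].

**Lemma 3.** *Assume Condition AL and (2.3). For $p$ as in (4.1) and $\delta>0$, there is a constant $C$ with $\limsup_n v_n(C\sqrt n)\le v(p)+\delta$. If $\alpha=0$, then $C\sqrt n$ may be replaced by $C$.*

**Proof.** First replace $p$ by the defensive mixture $\alpha_0+(1-\alpha_0)p$ of Hesterberg [14], with $\alpha_0>0$ small. This multiplies $v(p)$ by at most $(1-\alpha_0)^{-1}$ and makes $1/p$ bounded. By bounded convergence we may then assume that $\mu$ has finite support, and that $\rho$ is a positive constant plus a nonnegative smooth function of compact support. The function
$$b(s,x)=\partial_x\log\mathrm E\rho(x+\sqrt{1-s}\;e\cdot\mathbf N)$$
is bounded and Lipschitz on $[0,1]\times\mathbb R$.

Take $g$ from Lemma 1, $D_t$ from (2.1), and a large integer $k$. Adjoin two components to $\tilde X_t$, both started at zero.

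1. A clock $c_t$ advances by $1/k$ with probability $k/n$ at each step, and stops at 1.
2. A counter $R_t$ adds $e\cdot D_t$, rounded randomly and without bias to an adjacent multiple of $1/k$. It stops once $|R_t|>k\sqrt n$.

This model is time-homogeneous, has $O(\sqrt n)$ states, and still generates $P_n$. Multiply its one-step law by $1+n^{-1/2}\vartheta_t\cdot D_t$, where
$$\vartheta_t=\theta+b(c_{t-1},n^{-1/2}R_{t-1})\,e .$$
For large $n$ the factor is positive, and it has conditional mean one. The complete-data likelihood ratio $\ell_n$ of the new model satisfies
$$\log\ell_n=n^{-1/2}\sum_{t=1}^n\vartheta_t\cdot D_t-\frac1{2n}\sum_{t=1}^n(\vartheta_t\cdot D_t)^2+o(1).\tag{4.2}$$

We analyze (4.2) under the untilted law. Let $\vartheta_t^*=\theta+b(t/n,n^{-1/2}\sum_{s<t}e\cdot D_s)e$. The clock has mean square error at most $1/k$. The scaled rounding error has variance at most $k^{-2}$, and the counter stops with probability $O(k^{-2})$. Thus replacing $\vartheta_t$ by $\vartheta_t^*$ changes (4.2) by $O(k^{-1/2})+o(1)$ in $L^1$.

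Since $b$ is bounded and Lipschitz, $\vartheta^*_t$ may be frozen on a fine fixed grid of values of $t/n$, with uniformly small error. The functional central limit theorem and the ergodic theorem then show that the modified expression converges, jointly with $n^{-1/2}S_n\Rightarrow\beta(1)$, to
$$\int_0^1\vartheta\cdot\mathrm d\beta-\frac12\int_0^1|\vartheta|^2\mathrm ds=\log\{\rho(e\cdot\beta(1))\,p_\theta(\beta(1))\}.$$
Here $\beta$ is standard Brownian motion, $\vartheta=\theta+b(s,e\cdot\beta(s))e$, and the equality is Itô's formula. By choosing first $g$ and then $k$, we make $\ell_n-\rho(e\cdot T_n)p_\theta(T_n)$ asymptotically as small in probability as we wish.

Each tilt in $p_\mu$, and the constant 1, is obtained in the same way with a constant $\vartheta_t$ and no clock or counter. Choose a component at time zero, with its weight $\alpha_i$ in $p$, and keep its label in the state. The observed-data density is $L=\mathrm E(\sum_i\alpha_i\ell_{n,i}\mid\mathcal Y)$, so Jensen's inequality gives
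$$v_n(Q)\le\mathrm E\Big\{1_A(T_n)\Big/\sum_i\alpha_i\ell_{n,i}\Big\}.$$
The integrand is at most $1/\alpha_0$, and its denominator is close to $p(T_n)$ in probability. The claim follows. □

Each state above has boundedly many successors. Using transitions as states therefore puts the model in the usual form, where the law of $Y_t$ depends on the current state alone, at the cost of a constant factor.

**Theorem 3.** *Assume Condition AL and (2.3).*

(i) *If $K_n\to\infty$ and $K_n\le n^{1/2-\varepsilon}$ for some $\varepsilon>0$, then $v_n(K_n)\to v_{\rm mix}$.*

(ii) *There is a constant $C$ such that $\limsup_n v_n(C\sqrt n)<v_{\rm mix}$.*

(iii) *If $A=\{x:e\cdot x\in A_1\}$ for a unit vector $e$, and $K_n/\sqrt n\to\infty$, then $v_n(K_n)-u_n^2\to0$.*

**Proof.** Part (i) follows from Theorem 2 and Lemma 3 with $\alpha=0$. For (iii), take $\alpha=1$, $\theta=0$ and $\rho=1_{A_1}/\gamma(A)$, so that $v(p)=\gamma(A)^2$.

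For (ii), let $\mu$ attain $v_{\rm mix}$ and put $F=1_A/p_\mu^2$. Since $\int Fp_\mu\,\mathrm d\gamma=v_{\rm mix}$, some $\theta_0$ satisfies $\mathrm EF(\theta_0+\mathbf N)\ge v_{\rm mix}$. We claim that for some unit vector $e$,
$$\mathrm E\{F(\theta_0+\mathbf N)\mid e\cdot\mathbf N\}>v_{\rm mix}\quad\text{with positive probability}.\tag{4.3}$$
Otherwise all these conditional expectations equal $v_{\rm mix}$. The Fourier transform of $\{F(\theta_0+\cdot)-v_{\rm mix}\}\varphi$ then vanishes, so $F=v_{\rm mix}>0$ almost everywhere. This is impossible because $F=0$ off $A$.

Let $\theta=\theta_0-(\theta_0\cdot e)e$, and concentrate $\rho$ on the values of $e\cdot(\theta_0+\mathbf N)$ for which (4.3) holds. Then $\int F(x)\rho(e\cdot x)p_\theta(x)\,\gamma(\mathrm dx)>v_{\rm mix}$. For $p$ in (4.1), $v(p)$ is convex in $\alpha$ and finite on $[0,1)$. By monotone convergence, its right derivative at zero is $v_{\rm mix}$ minus this integral, which is negative. Apply Lemma 3 with a small $\alpha>0$. □

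## 5. Numerical examples

Let $\kappa=1$ and $u=\gamma(A)$. A sampler with limiting second moment $v$ has efficiency $u(1-u)/(v-u^2)$ relative to the default rule. The figures below are computed from the limiting formulas.

For a one-sided event $A=[a,\infty)$, Table 1 gives the familiar efficiencies of the optimal tilt. By Theorem 2, they are also the asymptotic ceiling for all time-homogeneous models with at most $n^{1/2-\varepsilon}$ states. By Theorem 3(iii), the attainable efficiency is unbounded once $K/\sqrt n\to\infty$.

**Table 1.** One-sided events

| $u$ | $a$ | $\theta^*$ | Efficiency |
|---|---|---|---|
| 0.05 | 1.645 | 1.89 | 10.0 |
| 0.025 | 1.960 | 2.18 | 17.6 |
| 0.01 | 2.326 | 2.52 | 38.1 |

For the two-sided event $A=\{|x|\ge1.96\}$, symmetry gives $\theta^*=0$, so a single tilt gains nothing. The equal mixture of the tilts $\pm2.18$ has efficiency above 8.5. Thus convexity cannot be dropped from Lemma 2.

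## Appendix

### A.1. Proof of Theorem 1

We cut the sample into blocks, which are independent given their end states. The main task is to show that this conditioning removes none of the variance. For that we use Theorem 4 of Appendix A.2, whose proof does not depend on this subsection. Distances between laws are in total variation, and constants $C$ do not depend on $n$.

*Step 1: Reductions.* The set of measures dominated by some $\gamma*\mu$ is weakly closed. Indeed, the mixing measures have a vaguely convergent subsequence, and $f*\gamma$ vanishes at infinity for continuous $f$ of compact support. Any mass lost in the limit can be put back arbitrarily.

Under contiguity, the mass of $(L_n\wedge c)P_n$ tends to one as $n\to\infty$ and then $c\to\infty$. So (ii) follows from (i), since domination between probability measures is equality.

By closedness and Lemma 1, it suffices to prove (i) for $T_n=n^{-1/2}S_n$. Append the last $r$ cells to $Z_t$, discard the first $r$ steps, and regard the bounded variables $g_t$ as the observations. The model now has at most $Cn^{1/2-\varepsilon}$ states.

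Let $Q$ be the law of the whole process $\{(Z_t,g_t)\}$. A subscript on $Q$ or $\mathrm E$ will indicate another initial state or law. We may assume $\nu\ne0$. Reweight $Q$ by $\mathrm d\lambda_n/\mathrm dQ_n$ and normalize, to obtain $\tilde Q$. Then
$$\tilde Q\le CQ,\qquad \tilde Q\{(g_1,\dots,g_n)\in\cdot\}\le CP\{(g_1,\dots,g_n)\in\cdot\}.\tag{A.1}$$
Set
$$M=n^{1-\varepsilon},\quad M'=n^{1-\varepsilon/2},\quad s=\lceil n^{1-\varepsilon/4}\rceil,\quad\delta_n=n^{-\varepsilon/8},\quad\Lambda=\log n .$$

*Step 2: A typical window.* Let $\omega_t$ consist of $Z_t$ and the next $2s$ states and observations. Let $\bar Q$ be its law under $\tilde Q$ when $t$ is uniform on $\{1,\dots,n-2s\}$, and let $\pi_0$ be the law of its first state.

For $|\phi|\le1$, the variables $\phi(\omega_t)-\mathrm E_{Z_t}\phi$ are centered under $Q$ and uncorrelated at lags of at least $2s$. Their average has $L^2(Q)$ norm $O(\sqrt{s/n})=O(\delta_n)$. By (A.1), $\bar Q$ is within $O(\delta_n)$ of $Q_{\pi_0}$ on $[0,2s]$.

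The same variance bound under $P$, which follows from mixing, shows that the law of the observations under $\bar Q$ is within $O(\delta_n)$ of their law under $P$. Also, shifting $t$ by at most $s$ changes its uniform law by $O(s/n)$. Hence, up to errors $O(\delta_n)$, the law $Q_{\pi_0}$ has two properties:

- the first $2s$ observations have law $P$;
- for each $t\le s$, the process on $[t,t+s]$ has the same law as on $[0,s]$.

*Step 3: A stationary model with bounded moments.* Call a state $z$ bad if
$$Q_z(|S_t|>\Lambda\sqrt t\text{ for some }t\le s)>\tfrac12 .$$
By the strong Markov property, the $Q_{\pi_0}$-probability of visiting a bad state by time $s$ is at most twice the probability that $|S_{t'}-S_t|>\Lambda\sqrt{t'-t}$ for some $t<t'\le2s$. By Step 2 and (2.2), this is $O(\delta_n)$.

Modify the kernel as follows. At each step, with probability $1/M'$, restart from $\pi_0$ and emit zero. Otherwise a bad state stays in place and emits zero, while the other states move as before. Let $Q^*$ be the stationary law of this model.

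Except with probability $O(\delta_n)$, the last restart up to time zero occurred within $s/2$ steps, and none occurs in $(0,\Lambda^2M]$. Step 2 and the bound on bad states now give
$$\|Q^*-Q_{\pi_0}\|=O(\delta_n)\quad\text{on }[0,\Lambda^2M].\tag{A.2}$$
So each coordinate of $S_t$ satisfies hypothesis (b) of Theorem 4.

Let $t\le M$. From every state, the modified model has $\max_{i\le t}|S_i|>\Lambda\sqrt t$ with probability at most $1/2+M/M'\le3/4$. The increments are bounded, so repeated use of the strong Markov property gives $\mathrm E^*|S_t|^8\le C\Lambda^8t^4$. Coupling with $P$ and applying the Cauchy–Schwarz inequality yields
$$\mathrm E^*|S_t|^4\le\mathrm E_P|S_t|^4+C\Lambda^4t^2\delta_n^{1/2}\le Ct^2 .$$
This is hypothesis (a). Finally, $Cn^{1/2-\varepsilon}\le M^{1/2-\varepsilon/2}$ for large $n$.

Let $\tau$ be an independent geometric time with mean $M$, and put $\eta=M^{-1/2}S_\tau$. Theorem 4 shows that $\mathrm E^*(\eta\mid Z_0,Z_\tau)\to0$ in $L^2$.

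*Step 4: Return to the original kernel.* Define
$$\bar\eta=\eta\,1\{\tau\le\Lambda^2M,\ |\eta|\le\Lambda^2\},\qquad\bar\xi(z,z')=\mathrm E_z(\bar\eta\mid Z_\tau=z'),$$
using the original kernel and setting $\bar\xi=0$ where it is undefined. Under $Q^*$, truncation has probability $O(\delta_n)$ and $\mathrm E^*|\eta|^4\le C$. Thus $\mathrm E^*(\bar\eta\mid Z_0,Z_\tau)\to0$ in $L^2$ as well.

Write $\bar\xi=\bar\xi(Z_0,Z_\tau)$ and $x_n=\mathrm E_{\pi_0}|\bar\xi|^2$. Since $\Lambda^4\delta_n\to0$, (A.2) gives
$$x_n=\mathrm E_{\pi_0}(\bar\eta\cdot\bar\xi)=\mathrm E^*(\bar\eta\cdot\bar\xi)+o(1)\le o(1)\{x_n+o(1)\}^{1/2}+o(1).$$
Hence $x_n\to0$.

*Step 5: A conditional central limit theorem.* Mark time zero, and mark each later time independently with probability $1/M$. Let $\bar\eta_j$ and $\bar\xi_j$ be the variables of Step 4 for the $j$th block between marks, $j\le N=\lfloor(n-3s)/M\rfloor$. With probability tending to one, the $N$th block ends between $n-4s$ and $n-2s$.

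By Step 2, the $\tilde Q$-expected sum of $|\bar\xi|^2$ over blocks starting in $\{1,\dots,n-2s\}$ is at most $(n/M)\{x_n+o(1)\}$. The first block contributes at most $\Lambda^4$. Therefore $N^{-1}\sum_j|\bar\xi_j|^2\to0$ in $\tilde Q$-probability.

Under $P$, (2.2) shows that with probability tending to one no block is truncated. Together with mixing and Chebyshev's inequality, it gives
$$N^{-1/2}\sum_j\bar\eta_j-T_n\to0,\qquad N^{-1}\sum_j\bar\eta_j\bar\eta_j^{\mathrm T}\to I_\kappa$$
in probability. By (A.1), these limits also hold under $\tilde Q$.

Let $\mathcal G$ be generated by the sequence of states at the marks, without their times. Under $Q$, given $\mathcal G$, the $\bar\eta_j$ are independent, have means $\bar\xi_j$, and are bounded by $\Lambda^2$. As $\Lambda^8/N\to0$,
$$\Sigma_n:=\frac1N\sum_j\operatorname{var}_Q(\bar\eta_j\mid\mathcal G)=\frac1N\sum_j(\bar\eta_j\bar\eta_j^{\mathrm T}-\bar\xi_j\bar\xi_j^{\mathrm T})+o_Q(1).$$
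So $\Sigma_n\to I_\kappa$ in $\tilde Q$-probability. Choose $\epsilon_n\to0$ such that $E_n=\{|\Sigma_n-I_\kappa|\le\epsilon_n\}\in\mathcal G$ has $\tilde Q(E_n)\to1$, and put $\Theta_n=N^{-1/2}\sum_j\bar\xi_j$.

For continuous $f\ge0$ of compact support, $\lambda_n\le Q_n$ and Lindeberg's theorem given $\mathcal G$ yield
$$\int f(T_n)\,\mathrm d\lambda_n\le\mathrm E_Q\Big\{1_{E_n}f\Big(N^{-1/2}\sum_j\bar\eta_j\Big)\Big\}+o(1)\le\mathrm E_Q\int f(\Theta_n+x)\,\gamma(\mathrm dx)+o(1).$$
A vague limit of the laws of $\Theta_n$, completed to a probability measure, is the required $\mu$. □

### A.2. Conditional variance of Markov random walks

**Theorem 4.** *Fix $0<\varepsilon<1/2$. For each $M$ in a sequence tending to infinity, let $\{(Z_t,g_t),t\in\mathbb Z\}$ be a stationary model as in Definition 1, with real observations and at most $M^{1/2-\varepsilon}$ states. Put $S_t=g_1+\dots+g_t$ and assume:*

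(a) *$\mathbb ES_t^4\le Ct^2$ for $t\le M$, with $C$ independent of $M$;*

(b) *whenever $m\to\infty$ with $m\le M$, the process $m^{-1/2}S_{\lfloor mu\rfloor}$, $u\ge0$, converges weakly to standard Brownian motion.*

*If $\tau$ is an independent geometric time on $\{1,2,\dots\}$ with mean $M$, then*
$$\mathbb E\{\mathbb E(S_\tau\mid Z_0,Z_\tau)^2\}=o(M).$$

Conditional variance also measures what a memory retains in [3]. The argument here is as follows. At a suitable scale, the part of the sum explained by the states is itself Brownian, and it vanishes whenever the chain returns to its initial state. With few states, returns are too frequent to fit inside a Brownian zero set.

**Proof.** By (a) and Minkowski's inequality, $\mathbb ES_t^4\le Ct^2(1+t/M)^2$ for all $t$. With (b), this gives $\mathbb ES_\tau^2/M\to1$. If the theorem fails, there is $c\in(0,1/2)$ such that, along a subsequence,
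$$\mathbb E\operatorname{var}(S_\tau\mid Z_0,Z_\tau)\le(1-2c)M.\tag{A.3}$$
Fix an integer $R$, large in terms of $c$ and $\varepsilon$.

*Step 1: A supermartingale across scales.* Put $m_k=MR^{-k}$ for $0\le k\le k_*=\lfloor\log_RM\rfloor$. Let $V_t$ be independent uniform variables on $[0,1]$, independent of the model. Call $t$ a $k$-mark if $V_t\le1/m_k$, and let $\tau_k$ be the first positive $k$-mark. A $k$-block is an interval $I=(s,t]$ between consecutive $k$-marks. Its sum is $S_I=g_{s+1}+\dots+g_t$.

Let $\xi_k(z,z')$ and $\sigma_k^2(z,z')$ be the mean and variance of $S_{\tau_k}$ given $(Z_0,Z_{\tau_k})=(z,z')$. Let $d_k(z,z')$ be the corresponding mean of $\tau_k$. Write $\xi(I),\sigma^2(I),d(I)$ for their values at the end states of $I$, and put $w(I)=\sigma^2(I)/d(I)$. Let $W_k$ be the value of $w$ on the $k$-block containing time 1.

Let $\mathcal G_k$ be generated by the pairs $(Z_t,V_t)$ at successive $k$-marks, numbered from the last mark at or before zero. The times of the marks are not included. These $\sigma$-fields increase with $k$.

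Let $\mathbb P^k$ be the law conditioned on zero being a $k$-mark. Under $\mathbb P^k$ the $k$-blocks form a stationary sequence. Given $\mathcal G_k$ they are independent, with laws determined by their end states. Stationarity gives the inversion formula
$$\mathbb EF=m_k^{-1}\,\mathbb E^k\sum_{t=1}^{\tau_k}F_t,\tag{A.4}$$
where $F_t$ is $F$ computed with time $t$ in the role of time 1.

Let $F\ge0$ be $\mathcal G_k$-measurable, and let $J$ range over the $(k+1)$-blocks in $I=(0,\tau_k]$. Then
$$m_k\mathbb E(FW_{k+1})=\mathbb E^k\Big\{F\sum_J|J|w(J)\Big\}=\mathbb E^k\Big\{F\sum_J\sigma^2(J)\Big\}\le\mathbb E^k\{F\sigma^2(I)\}=m_k\mathbb E(FW_k).$$
The inequality holds because $\sum_J\sigma^2(J)=\operatorname{var}(S_I\mid\mathcal G_{k+1})$ and $\sigma^2(I)=\operatorname{var}(S_I\mid\mathcal G_k)$. So $W_k$ is a nonnegative supermartingale, with mean $a_k=\mathbb E^k\sigma^2(I)/m_k$.

Formula (A.4) also gives $W_k\le\mathbb E(S_I^2/|I|\mid\mathcal G_k)$ for the $k$-block $I$ containing 1. Hence $\mathbb EW_k^2\le C$. By (A.3) and the maximal inequality,
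$$\mathbb P\Big(\max_kW_k<1-c\Big)\ge c.\tag{A.5}$$

*Step 2: Choice of a scale.* Let $G_k(z)$ be the expected number of visits to $z$ in $[0,\tau_k)$, starting from $z$. If $\pi$ is the law of $Z_0$, the strong Markov property gives $G_0(z)\ge M\pi(z)$. By the bound on the number of states,
$$\mathbb P\{G_0(Z_0)\ge\tfrac c2M^{1/2+\varepsilon}\}\ge1-\tfrac c2.\tag{A.6}$$

Cut $[0,\tau_k)$ at the $(k+1)$-marks into intervals closed on the left. Let $H_k$ count those that contain a visit to $Z_0$. The process starts afresh at the first visit in each such interval. So, given $Z_0=z$, $H_k$ is geometric with mean $G_k(z)/G_{k+1}(z)$. This mean is at most $R$, the mean number of intervals.

Since $G_{k_*}<R$, on the event in (A.6) the product of these ratios over $k<k_*$ is at least $cM^{1/2+\varepsilon}/(2R)$. For large $M$, at least $\varepsilon k_*/2$ of them therefore exceed $R^{(1+\varepsilon)/2}$. By (A.5), the average over $k<k_*$ of
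$$\mathbb P\Big\{\max_iW_i<1-c,\ \ G_k(Z_0)/G_{k+1}(Z_0)\ge R^{(1+\varepsilon)/2}\Big\}\tag{A.7}$$
is at least $c\varepsilon/4$.

Put $j=\lfloor\sqrt{k_*}\rfloor$. The numbers $b_k=\mathbb E(1-e^{-W_k})$ are nonincreasing and lie in $[0,1]$. So all but $o(k_*)$ indices satisfy $j\le k\le k_*-j$ and $b_{k-j}-b_{k+j}\le k_*^{-1/4}$. Choose such a $k$ for which (A.7) is at least $c\varepsilon/5$, and put
$$h=k-j,\qquad l=k+j,\qquad m=m_k .$$
Then $m_h/m=m/m_l\to\infty$. With $\Delta=W_l-W_h$, the supermartingale property gives
$$\mathbb E\{e^{-W_h}(e^{-\Delta}-1+\Delta)\}\le b_h-b_l\to0 .$$
Thus $\Delta\to0$ in probability. By the $L^2$ bound,
$$\mathbb E|W_l-W_h|\to0.\tag{A.8}$$

Let $H$ count the cells $[im/R,(i+1)m/R)$, $0\le i<\lceil R\log R\rceil$, that contain a visit to $Z_0$. We compare $H$ with $H_k$ using three facts.

- Given a value of $Z_0$ satisfying the second condition in (A.7), the geometric variable $H_k$ is at most $R^{1/2+\varepsilon/4}$ with probability at most $R^{-\varepsilon/4}$.
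- We have $\mathbb P(\tau_k>m\log R)\to1/R$.
- Given the chain, $H_k1\{\tau_k\le m\log R\}$ has mean at most $3H$, since a cell contains on average at most two $(k+1)$-marks.

Markov's inequality now yields
$$\liminf\mathbb P(W_h<1-c,\ H>R^{1/2+\varepsilon/8})\ge c\varepsilon/5-5R^{-\varepsilon/8}.\tag{A.9}$$
Passing to $\mathbb P^l$ changes the joint law of the model and the $h$-marks by at most $m_l/m_h\to0$. So (A.9) also holds under $\mathbb P^l$, which we use from now on.

*Step 3: The conditional means form a Brownian motion.* Let $0=t_0<t_1<\cdots$ be the $l$-marks. Put $J_i=(t_i,t_{i+1}]$, $\zeta_i=S_{J_i}-\xi(J_i)$ and $N(u)=\lfloor um/m_l\rfloor$, and define
$$U_M(u)=m^{-1/2}\sum_{i<N(u)}\xi(J_i),\qquad B_M(u)=m^{-1/2}\sum_{i<N(u)}\zeta_i .$$
Since $t_{N(u)}/m\to u$, (b) shows that $U_M+B_M$ is asymptotically equal to $m^{-1/2}S_{\lfloor m\cdot\rfloor}$, uniformly on compact sets. It converges to a standard Brownian motion $\beta$.

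Let $w_i$ be the value of $w$ on the $h$-block containing $J_i$. By (A.4) and (A.8),
$$\mathbb E^l|\sigma^2(J_i)-d(J_i)w_i|=m_l\,\mathbb E|W_l-W_h|=o(m_l).$$
With probability tending to one, $w_i=W_h$ for all $i<N(u)$. Moreover $\sum_{i<N(u)}d(J_i)=\mathbb E^l(t_{N(u)}\mid\mathcal G_l)=um+o_P(m)$. Consequently
$$m^{-1}\sum_{i<N(u)}\sigma^2(J_i)-uW_h\to0\quad\text{in probability}.$$

Given $\mathcal G_l$, the $\zeta_i$ are independent and centered, and
$$\sum_{i<N(u)}\mathbb E^l\zeta_i^4=O(mm_l)=o(m^2).\tag{A.10}$$
Both $W_h$ and $U_M$ are $\mathcal G_l$-measurable. Apply the functional central limit theorem to $B_M$ given $\mathcal G_l$. It shows that $B_M$, and hence $U_M$, is tight with continuous limits. Along a subsequence,
$$(W_h,U_M,B_M)\Rightarrow(w,U,\sqrt w\,\beta'),\qquad U+\sqrt w\,\beta'=\beta,$$
where $\beta'$ is a standard Brownian motion independent of $(w,U)$.

Under $\mathbb P$, a time shift by $\lfloor um\rfloor$ leaves $W_h$ unchanged with probability tending to one. Hence $(w,\beta(u+\cdot)-\beta(u))$ has the same law as $(w,\beta)$. Average over integer $u$ and use the ergodicity of Brownian increments. This shows that $\beta$ is independent of $w$.

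We may therefore divide conditional characteristic functions in $U+\sqrt w\,\beta'=\beta$. It follows that, given $w$, the process $U$ is a Brownian motion with variance parameter $1-w$.

*Step 4: Returns are zeros of $U$.* Let $\mathcal H_t=\sigma(Z_{\tau_h};\,Z_s,g_s,V_s,\ s\le t)$ and $\Gamma_t=\mathbb E^l(S_{\tau_h}\mid\mathcal H_t)$. Time-homogeneity and the lack of memory of $\tau_h$ give
$$\Gamma_t=S_t+\xi_h(Z_t,Z_{\tau_h}),\qquad0\le t<\tau_h.\tag{A.11}$$
On $\{t_i<\tau_h\}$ write $\Gamma_{t_{i+1}}-\Gamma_{t_i}=\zeta_i+\Delta_i$, and put $\Delta_i=0$ elsewhere. By (A.11) and $\Gamma_{\tau_h}=S_{\tau_h}$, the variable $\Delta_i$ is $\mathcal G_l$-measurable. Also $\mathbb E^l(\zeta_i\mid\mathcal H_{t_i},\mathcal G_l)=0$. So the $\Delta_i$ are martingale differences, and $\Delta_i$ is orthogonal to $\zeta_i$.

The event $\{t_i<\tau_h\}$ depends only on the labels $V_{t_1},\dots,V_{t_i}$. Given this event, $(\zeta_i,\Delta_i)$ has the law of $(\zeta_0,\Delta_0)$. Since $\sum_{i\ge0}\mathbb P^l(t_i<\tau_h)=m_h/m_l$,
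$$m_ha_h=\mathbb E^l(S_{\tau_h}-\Gamma_0)^2=\frac{m_h}{m_l}\,(m_la_l+\mathbb E^l\Delta_0^2).$$
Thus $\mathbb E^l\Delta_0^2=m_l(a_h-a_l)=o(m_l)$ by (A.8), and $\sum_{i<N(u)}\mathbb E^l\Delta_i^2=o(m)$.

By Doob's inequality, the partial sums of these $\Delta_i$ are uniformly $o_P(\sqrt m)$. Inside a block with $t_i<\tau_h$,
$$\Gamma_t-\Gamma_{t_i}=\mathbb E^l(\zeta_i\mid\mathcal H_t)+\mathbb E^l(\Delta_i\mid\mathcal H_t).$$
Apply Doob's $L^4$ inequality and (A.10) to the first term, and his $L^2$ inequality to the second. Summing over blocks shows that these oscillations are also uniformly $o_P(\sqrt m)$. As $\tau_h/m\to\infty$ in probability,
$$\max_{t\le um}|m^{-1/2}(\Gamma_t-\Gamma_0)-B_M(t/m)|\to0\quad\text{in probability}.$$
If $Z_t=Z_0$ and $t<\tau_h$, then (A.11) gives $\Gamma_t-\Gamma_0=S_t$. Hence, for every fixed $u$,
$$\max\{|U_M(t/m)|:0\le t\le um,\ Z_t=Z_0\}\to0\quad\text{in probability}.\tag{A.12}$$

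By (A.12) and weak convergence, the left side of (A.9) is at most the probability that $w\le1-c$ and that $U$ has a zero in more than $R^{1/2+\varepsilon/8}$ of the closed cells $[i/R,(i+1)/R]$, $0\le i<\lceil R\log R\rceil$.

For $i\ge1$, a nondegenerate Brownian motion has a zero in the $i$th cell with probability $(2/\pi)\arctan i^{-1/2}\le i^{-1/2}$. The expected number of cells containing a zero is therefore at most $3\sqrt{R\log R}$. Markov's inequality gives
$$c\varepsilon/5\le(5+3\sqrt{\log R})\,R^{-\varepsilon/8},$$
which is false for large $R$. This contradicts (A.3). □
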